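\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{exam}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\title{An inexact Newton-based matrix splitting iterative method with the optimal convergence factor for the generalized absolute value equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
{\bf Abstract:} Yu, Chen and Han [arXiv:2103.10129] proved that the inexact Newton-based matrix splitting (INMS) iterative method for $Ax-B|x|=b$ converges if $\ell+\theta(\kappa+\ell)<1$. Here $\ell$ is the norm bound for the exact method, $\kappa$ is the condition number of the inner matrix and $\theta$ is the inner tolerance. We show that, with a relaxed step and a projected initial guess for the inner solver, $\ell<1$ suffices for every $\theta\in(0,1)$, and the method converges R-linearly with the factor $\rho=(\ell+\theta)/(1+\ell\theta)$. This factor is optimal among methods that use only function values, products with the inner matrix and a black-box inner solver. For deterministic methods in sufficiently high dimension, the best worst-case relative residual after $k$ inner solves lies between $\rho^k$ and $\sqrt{1+\ell\theta}\,\rho^k$, and randomization does not improve the factor. With suitable relaxation, linear convergence for every $\theta<1$ also holds for solvable equations with $\ell=1$, and whenever the exact iteration is a contraction in some norm.
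\end{quote}

\section{Introduction}\label{sec:intro}
We consider the generalized absolute value equation (GAVE)
\begin{equation}\label{eq:gave}
F(x):=Ax-B|x|-b=0,
\end{equation}
with data $A,B\in\R^{n\times n}$ and $b\in\R^n$, where $|x|$ is taken entrywise. The equation goes back to Rohn \cite{rohn2004}. It contains linear systems ($B=0$) and the absolute value equation ($B=I$), and deciding its solvability is NP-hard \cite{mang2007}. The survey \cite{survey} describes its theory and its connection with complementarity problems.

Many algorithms for \eqref{eq:gave} solve a linear system with one fixed matrix at every step. Examples are the Picard method \cite{rohn2014}, the modified Newton-type method \cite{wang2019} and the Douglas--Rachford splitting method \cite{chen2023}. All three are instances of the Newton-based matrix splitting (NMS) method of Zhou, Wu and Li \cite{zhou2021}. Given a splitting $A=M-N$ and a matrix $\Omega$, put
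\begin{equation}\label{eq:PQ}
P=\Omega+M,\qquad Q=\Omega+N,\qquad \ell_0=\|P^{-1}\|(\|Q\|+\|B\|),\qquad \kappa=\|P\|\|P^{-1}\|.
\end{equation}
The NMS method solves $Px^{k+1}=Qx^k+B|x^k|+b$ and converges if $\ell_0<1$. Later work has weakened this condition and generalized the exact iteration \cite{lichen2023,lichenhan2023}. In particular, Li and Chen \cite[Corollary 3.4]{lichen2023} require only $\|P^{-1}Q\|+\|P^{-1}B\|<1$.

Yu, Chen and Han \cite{yu2021} allow the linear system to be solved with a relative residual $\theta$. Their main theorem gives linear convergence of this inexact NMS (INMS) method if
\begin{equation}\label{eq:old}
\theta<\frac{1-\ell_0}{\kappa+\ell_0}.
\end{equation}
The bound is small when $P$ is ill-conditioned or the exact iteration is slow, and it is hard to evaluate. The experiments in \cite{yu2021} use tolerances as large as $1/2$. This raises two questions. Can the restriction on $\theta$ be removed? And how fast can any method converge if its inner solver guarantees only the tolerance $\theta$?

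We answer both. Let $\ell,\theta\in(0,1)$, where $\ell$ is an upper bound for $\ell_0$, or merely for the smaller constant $\ell_*$ in \eqref{eq:lstar}. We relax the step and start the inner solver at the best point of a line determined by the previous step. Then the method converges for every $\theta$, with the factor
\begin{equation}\label{eq:rho}
\rho=\frac{\ell+\theta}{1+\ell\theta}
\end{equation}
(Theorem~\ref{thm:main}). No black-box method in the sense of Definition~\ref{def:method} has a smaller dimension-independent factor on this class of problems (Theorem~\ref{thm:lower}). Table~\ref{tab} shows what each modification contributes. We also obtain convergence for every $\theta<1$ for solvable equations with $\ell_*\le1$ (Theorem~\ref{thm:boundary}), and under the condition of Li and Chen or any other condition that makes the NMS map a contraction (Theorem~\ref{thm:norm}).

\begin{table}[ht]
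\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}\hline
Method & Admissible $\theta$ & Convergence factor & Reference\\\hline
INMS & $\theta<(1-\ell)/(\kappa+\ell)$ & $\ell+\theta(\kappa+\ell)$ & \cite{yu2021}\\
INMS & $\theta<(1-\ell)/(1+\ell)$ & $\ell+\theta(1+\ell)$ & Theorem~\ref{thm:cold}(a)\\
with relaxation & $\theta<\sqrt{1-\ell^2}$ & $\ell\sqrt{1-\theta^2}+\theta\sqrt{1-\ell^2}$ & Theorem~\ref{thm:cold}(b)\\
with relaxation and projection & $\theta<1$ & $(\ell+\theta)/(1+\ell\theta)$ & Theorem~\ref{thm:main}\\\hline
\end{tabular}
\caption{Guarantees when $\ell_0\le\ell<1$. The first factor bounds the error and the others bound the residual. The last three rows are sharp in the worst case (Section~\ref{sec:opt}).}\label{tab}
\end{table}

Several ingredients have earlier sources. Analysing inexact steps through the residual is standard since \cite{des1982}, and relative stopping tests for fixed point iterations are studied in \cite{birken}. Initial guesses obtained by projection onto earlier solutions are due to Fischer \cite{fischer}. In optimization, the error feedback method EF21 \cite{ef21} reuses the previous direction in a similar way and tolerates any relative error below one. Its tight analysis for strongly convex functions \cite{berg} contains the step reduction $(1-\theta)/(1+\theta)$ that reappears below. The expression \eqref{eq:rho} is the rate found by de Klerk, Glineur and Taylor \cite{deklerk} for the gradient method with exact line search and relatively inexact directions, with $\ell=(L-\mu)/(L+\mu)$ for an $L$-smooth, $\mu$-strongly convex function. That result uses the gradient structure. Without it, a line search along the inexact direction can stall once $\ell^2+\theta^2\ge1$ (Example~\ref{ex:relax}). Our parameters were found from the robust control viewpoint of \cite{lrp}, which the proofs do not need.

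The lower bound uses Nemirovsky's resisting oracle \cite{nem}, and for randomized methods rotation invariance in the spirit of \cite{chewi}. Related bounds are known for exact fixed point iterations \cite{parkryu}, for gradient methods with relative errors \cite{vasin} and for flexible GMRES with an inner tolerance \cite{guttel}. To our knowledge, neither the attainability of \eqref{eq:rho} without a gradient structure nor its optimality has been shown before.

Section~\ref{sec:method} states the method, and Section~\ref{sec:conv} proves its convergence. Section~\ref{sec:opt} contains the lower bound and three examples. Section~\ref{sec:concl} concludes.

\textbf{Notations}. We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $I$ for the identity matrix and $e_j$ for the $j$th coordinate vector. The matrix $P$ in \eqref{eq:PQ} is always assumed nonsingular. We put $G(x)=Qx+B|x|$, so that $F(x)=Px-G(x)-b$. A sequence converges R-linearly with factor $q<1$ if its distance from the limit is $O(q^k)$.

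\section{The projected INMS iterative method}\label{sec:method}
We first recall the method and the main theorem of \cite{yu2021}.

\begin{alg}[\cite{yu2021}]\label{alg:inms}{\bf (The INMS iterative method)}
Choose $x^0\in\R^n$ and $\theta\in[0,1)$. For $k=0,1,\dots$, find $x^{k+1}$ with
\begin{equation}\label{eq:inms}
\|Px^{k+1}-G(x^k)-b\|\le\theta\|F(x^k)\|.
\end{equation}
\end{alg}

\begin{thm}[{\cite[Theorem 3.1]{yu2021}}]\label{thm:old}
If $x^*$ solves \eqref{eq:gave}, the iterates of Algorithm~\ref{alg:inms} satisfy $\|x^{k+1}-x^*\|\le[\ell_0+\theta(\kappa+\ell_0)]\|x^k-x^*\|$. Hence they converge linearly if \eqref{eq:old} holds.
\end{thm}

The residual of the system $Py=G(x^k)+b$ at $y=x^k$ is $F(x^k)$. Thus \eqref{eq:inms} asks an inner solver started at $x^k$ to reduce its residual by the factor $\theta$. We keep this system and this reduction factor. We change the point at which the solver starts and the length of the step.

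\begin{alg}\label{alg:new}{\bf (The projected INMS iterative method)}
Choose $x^0\in\R^n$, $\theta\in[0,1)$ and $\tau\in(0,1]$, and set $s^{-1}=0$. For $k=0,1,\dots$, do the following.
\begin{enumerate}
\item Put $\beta_k=-F(x^k)^\top Ps^{k-1}/\|Ps^{k-1}\|^2$, with $\beta_k=0$ if $s^{k-1}=0$, and
\[
u^k=F(x^k)+\beta_kPs^{k-1}.
\]
\item Start the inner solver for $Py=G(x^k)+b$ at $x^k+\beta_ks^{k-1}$, where the residual is $u^k$. Stop at a point $y=x^k+s^k$ with
\begin{equation}\label{eq:test}
\|Ps^k+F(x^k)\|\le\theta\|u^k\|.
\end{equation}
\item Set $x^{k+1}=x^k+\tau s^k$.
\end{enumerate}
\end{alg}

Step~1 is an orthogonal projection, so
\begin{equation}\label{eq:proj}
\|u^k\|=\min_{\beta\in\R}\|F(x^k)+\beta Ps^{k-1}\|\le\|F(x^k)\|.
\end{equation}
The vector $Ps^{k-1}$ is available from the previous stopping test. The extra work is therefore two inner products and a few vector updates.

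\begin{rem}\label{rem:inms}
Taking $\beta_k=0$ in Step~1 gives the relaxed iteration
\begin{equation}\label{eq:relaxed}
x^{k+1}=x^k+\tau s^k,\qquad \|Ps^k+F(x^k)\|\le\theta\|F(x^k)\|.
\end{equation}
This is Algorithm~\ref{alg:inms} with $\Omega$ replaced by $\Omega_\tau=\tau^{-1}P-M$. By \eqref{eq:proj}, every sequence of Algorithm~\ref{alg:new} is also an INMS sequence for $\Omega_\tau$. The test \eqref{eq:test} is stricter than the one in \eqref{eq:relaxed}, but it asks for the same reduction of the initial inner residual. For example, if a stationary inner method with approximate inverse $R$ satisfies $\|I-PR\|\le\theta$, one sweep meets \eqref{eq:test}.
\end{rem}

\begin{rem}
The choice $M=A$, $N=\Omega=0$ gives an inexact Picard method. The Jacobi, Gauss--Seidel, SOR and other splittings listed in \cite{yu2021} may be used as well. If $P=I$, $F$ is replaced by a gradient and $\beta_k$ is fixed at $1$, the recursion is that of EF21 \cite{ef21} with one worker.
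\end{rem}

\section{Convergence analysis}\label{sec:conv}
The data enter the analysis through the constant
\begin{equation}\label{eq:lstar}
\ell_*=\max\big\{\|(Q+BD)P^{-1}\|:\ D\text{ diagonal},\ |D_{ii}|\le1\big\}
\le\|QP^{-1}\|+\|B\|\|P^{-1}\|\le\ell_0 .
\end{equation}

\begin{lem}\label{lem:lip}
For all $x,y\in\R^n$,
\begin{equation}\label{eq:lip}
\|F(x)-F(y)-P(x-y)\|=\|G(x)-G(y)\|\le\ell_*\|P(x-y)\|.
\end{equation}
If $\ell_*\le\ell<1$, then \eqref{eq:gave} has a unique solution $x^*$, and
\begin{equation}\label{eq:eb}
\|x-x^*\|\le\frac{\|P^{-1}\|}{1-\ell}\|F(x)\|\qquad\text{for all }x\in\R^n.
\end{equation}
\end{lem}

\begin{proof}
We have $|x|-|y|=D(x-y)$ for a diagonal $D$ with $|D_{ii}|\le1$. Hence $G(x)-G(y)=(Q+BD)P^{-1}P(x-y)$, which gives \eqref{eq:lip}. If $\ell_*<1$, the map $z\mapsto G(P^{-1}z)+b$ is a contraction, and its fixed points are the vectors $Px$ with $F(x)=0$. Finally, \eqref{eq:lip} with $y=x^*$ gives $\|F(x)\|\ge(1-\ell)\|P(x-x^*)\|$.
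\end{proof}

For the rest of this section we write $f^k=F(x^k)$, $h^k=Ps^k$ and $w^k=G(x^{k+1})-G(x^k)$. For Algorithm~\ref{alg:new} and for \eqref{eq:relaxed},
\begin{equation}\label{eq:rec}
f^{k+1}=f^k+\tau h^k-w^k,\qquad \|w^k\|\le\ell_*\tau\|h^k\|.
\end{equation}
We shall use the identity
\begin{equation}\label{eq:id}
a\|f\|^2+c\|f+h\|^2=(a+c)\Big\|f+\frac{c}{a+c}h\Big\|^2+\frac{ac}{a+c}\|h\|^2\qquad(a,c>0).
\end{equation}
The next lemma is the key estimate. It shows that a weighted sum of the squared outer residual and the squared initial inner residual decreases, although neither need decrease by itself.

\begin{lem}\label{lem:key}
Let $\ell_*\le\ell$ with $\ell\in(0,1]$, and let $\theta\le\eta$ with $\eta\in(0,1)$. Put
\[
\tau=\frac{1-\eta^2}{(1+\ell\eta)^2},\qquad q=\frac{\ell+\eta}{1+\ell\eta}.
\]
Then Algorithm~\ref{alg:new} with this $\tau$ satisfies, for all $k\ge0$,
\begin{equation}\label{eq:key}
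\ell\|f^{k+1}\|^2+\eta\|u^{k+1}\|^2\le q^2\Big(\ell\|f^k\|^2+\frac{\theta^2}{\eta}\|u^k\|^2\Big).
\end{equation}
\end{lem}

\begin{proof}
Write $f,h,w$ for $f^k,h^k,w^k$, and put $\sigma=1+\ell\eta$ and $z=f+h/\sigma$. Direct calculation gives
\begin{equation}\label{eq:par}
\ell+\eta=q\sigma,\qquad \tau+\frac{\eta q}{\sigma}=\frac1\sigma,\qquad q-\eta=\ell\tau\sigma>0.
\end{equation}
By \eqref{eq:rec} and \eqref{eq:par}, $f^{k+1}+(\eta q/\sigma)h=z-w$. Using \eqref{eq:proj} with $\beta=q^2$, and then \eqref{eq:id}, we obtain
\begin{equation}\label{eq:k1}
\ell\|f^{k+1}\|^2+\eta\|u^{k+1}\|^2
\le\ell\|f^{k+1}\|^2+\eta\|f^{k+1}+q^2h\|^2
=q\sigma\|z-w\|^2+\frac{\ell\eta q^3}{\sigma}\|h\|^2.
\end{equation}
Convexity of $\|\cdot\|^2$ with the weights $\eta/q$ and $1-\eta/q$, together with $\|w\|\le\ell\tau\|h\|$, yields
\[
\|z-w\|^2\le\frac q\eta\|z\|^2+\frac{q}{q-\eta}\|w\|^2\le\frac q\eta\|z\|^2+\frac{q\ell\tau}{\sigma}\|h\|^2.
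\]
So the right-hand side of \eqref{eq:k1} is at most
\[
q^2\Big[\frac\sigma\eta\|z\|^2+\ell\Big(\tau+\frac{\eta q}{\sigma}\Big)\|h\|^2\Big]
=q^2\Big[\frac\sigma\eta\|z\|^2+\frac\ell\sigma\|h\|^2\Big]
=q^2\Big[\ell\|f\|^2+\frac1\eta\|f+h\|^2\Big],
\]
where the last step is \eqref{eq:id} with $a=\ell$ and $c=1/\eta$. By \eqref{eq:test}, $\|f+h\|\le\theta\|u^k\|$.
\end{proof}

We can now prove the main convergence theorem.

\begin{thm}\label{thm:main}
Let $\ell,\theta\in(0,1)$ and $\ell_*\le\ell$; the last condition holds in particular if $\ell_0\le\ell$. Put
\[
\tau_*=\frac{1-\theta^2}{(1+\ell\theta)^2},\qquad \rho=\frac{\ell+\theta}{1+\ell\theta}.
\]
Then the GAVE \eqref{eq:gave} has a unique solution $x^*$, and every sequence generated by Algorithm~\ref{alg:new}, from any starting point, has the following properties.
\begin{itemize}
\item[(a)] If $0<\tau\le\tau_*$, then $x^k\to x^*$ R-linearly with the factor $q=\sqrt{1-\tau(1-\ell^2)}$, and
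\[
\|F(x^k)\|\le\sqrt{1+1/\ell}\;q^k\|F(x^0)\|.
\]
\item[(b)] If $\tau=\tau_*$, then $q=\rho$ and $\|F(x^k)\|\le\sqrt{1+\theta/\ell}\,\rho^k\|F(x^0)\|$. Moreover, the points $\bar x^k=x^k+\frac{\theta}{\ell+\theta}\beta_ks^{k-1}$ satisfy
\begin{equation}\label{eq:upper}
\|F(\bar x^k)\|\le\sqrt{1+\ell\theta}\;\rho^k\|F(x^0)\|.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
Existence and uniqueness follow from Lemma~\ref{lem:lip}. The function $\eta\mapsto(1-\eta^2)/(1+\ell\eta)^2$ decreases continuously from $\tau_*$ to $0$ on $[\theta,1]$. It therefore takes the value $\tau$ at some $\eta\in[\theta,1)$. Since $(1+\ell\eta)^2-(\ell+\eta)^2=(1-\ell^2)(1-\eta^2)$, the number $q$ of Lemma~\ref{lem:key} equals $\sqrt{1-\tau(1-\ell^2)}$.

Put $\Phi_k=\ell\|f^k\|^2+\eta\|u^k\|^2$. As $\theta^2/\eta\le\eta$, Lemma~\ref{lem:key} gives $\Phi_{k+1}\le q^2\Phi_k$. Since $u^0=f^0$,
\begin{equation}\label{eq:phi}
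\ell\|f^k\|^2\le\Phi_k\le(\ell+\eta)q^{2k}\|f^0\|^2.
\end{equation}
Together with \eqref{eq:eb}, this proves (a). If $\tau=\tau_*$, then $\eta=\theta$ and $q=\rho$, and \eqref{eq:phi} gives the first estimate in (b).

For \eqref{eq:upper}, put $t=\theta/(\ell+\theta)$ and $d=\beta_kPs^{k-1}$. Then $u^k=f^k+d$ and $P(\bar x^k-x^k)=td$. By \eqref{eq:id}, $\Phi_k=(\ell+\theta)\|f^k+td\|^2+\ell t\|d\|^2$. Hence \eqref{eq:lip} and the Cauchy--Schwarz inequality give
\[
\|F(\bar x^k)\|^2\le\big(\|f^k+td\|+\ell t\|d\|\big)^2\le\Big(\frac1{\ell+\theta}+\ell t\Big)\Phi_k=\frac{1+\ell\theta}{\ell+\theta}\,\Phi_k .
\]
Now apply \eqref{eq:phi}.
\end{proof}

\begin{rem}
Since $\rho<\ell+\theta<\ell+\theta(\kappa+\ell)$, the factor is smaller than that of Theorem~\ref{thm:old} even where \eqref{eq:old} holds. The convergence is R-linear, and $\|x^k-x^*\|$ need not be monotone.
\end{rem}

\begin{rem}\label{rem:free}
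No norm has to be estimated in order to run the method. The choice $\tau=(1-\theta)/(1+\theta)$ satisfies $\tau\le\tau_*$ for every $\ell<1$, and it gives
\[
1-q^2=\Big(\frac{1+\ell\theta}{1+\theta}\Big)^2(1-\rho^2).
\]
The first factor on the right is at least $1/4$ and tends to $1$ as $\ell\to1$. For instance, $\theta=1/2$ and $\tau=1/3$ work for every problem with $\ell_*<1$.
\end{rem}

Lemma~\ref{lem:key} also covers the boundary case $\ell_*=1$, in which solutions need not be unique and the exact NMS method need not converge. For the Douglas--Rachford method with $B=I$, the case $\|A^{-1}\|\le1$ was treated in \cite{chen2023}. We use Robinson's theorem on polyhedral multifunctions \cite[Proposition 1]{robinson} in the following form. If $F$ is continuous and piecewise affine, with finitely many pieces and a nonempty zero set $X^*$, then there are $c_0,\varepsilon>0$ such that $\operatorname{dist}(x,X^*)\le c_0\|F(x)\|$ whenever $\|F(x)\|\le\varepsilon$.

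\begin{thm}\label{thm:boundary}
Assume that $\ell_*\le1$ and that the solution set $X^*$ of \eqref{eq:gave} is nonempty. Let $\theta\in[0,1)$ and $0<\tau<(1-\theta)/(1+\theta)$. Then every sequence generated by Algorithm~\ref{alg:new} converges R-linearly to a point of $X^*$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:key} with $\ell=1$ and $\eta=(1-\tau)/(1+\tau)\in(\theta,1)$, so that $q=1$. With $\Phi_k=\|f^k\|^2+\eta\|u^k\|^2$ and $\nu=\eta-\theta^2/\eta>0$, we get
\begin{equation}\label{eq:b1}
\Phi_{k+1}\le\Phi_k-\nu\|u^k\|^2.
\end{equation}
In particular $\sum_k\|u^k\|^2<\infty$. Also $\|f^k\|^2\le\Phi_k\le2\|f^k\|^2$ by \eqref{eq:proj}.

Let $\delta_k=\min_{x\in X^*}\|P(x^k-x)\|$, let $x^*$ attain this minimum, and put $d=P(x^k-x^*)$. By \eqref{eq:lip}, $\|d-f^k\|\le\|d\|$. Thus $\|f^k\|\le2\delta_k$ and $2d^\top f^k\ge\|f^k\|^2$. The latter gives $\|d-\tau f^k\|^2\le\delta_k^2-\tau(1-\tau)\|f^k\|^2$. Since $P(x^{k+1}-x^*)=d-\tau f^k+\tau(f^k+h^k)$, the test \eqref{eq:test} implies
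\begin{equation}\label{eq:b2}
\delta_{k+1}\le\big(\delta_k^2-\tau(1-\tau)\|f^k\|^2\big)^{1/2}+\|u^k\|.
\end{equation}

We first show that $f^k\to0$. Put $S_k=\delta_0+\sum_{j<k}\|u^j\|$. By \eqref{eq:b2}, $\delta_k\le S_k$ and
\[
\delta_{k+1}^2\le\delta_k^2-\tau(1-\tau)\|f^k\|^2+S_{k+1}^2-S_k^2.
\]
Summation gives $\tau(1-\tau)\sum_{j<k}\|f^j\|^2\le S_k^2$. Because $\{\|u^j\|\}$ is square summable, the Cauchy--Schwarz inequality applied to its tails gives $S_k^2=o(k)$. Hence $\liminf\|f^k\|=0$. As $\Phi_k$ is nonincreasing, $\Phi_k\to0$, and so $f^k\to0$.

By Robinson's theorem there is $c\ge1$ with $\delta_k\le c\|f^k\|$ for all large $k$. Put $\alpha=(1-\tau(1-\tau)/c^2)^{1/2}\in(0,1)$. For such $k$, \eqref{eq:b2} gives $\delta_{k+1}\le\alpha\delta_k+\|u^k\|$, and therefore $\delta_{k+1}^2\le\alpha\delta_k^2+\|u^k\|^2/(1-\alpha)$. By \eqref{eq:b1}, the quantity $\Psi_k=\Phi_k+\nu(1-\alpha)\delta_k^2$ satisfies
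\[
\Psi_{k+1}\le\Psi_k-\nu(1-\alpha)^2\delta_k^2,\qquad \Psi_k\le(8+\nu)\delta_k^2 .
\]
Thus $\Psi_k$ and $\|f^k\|$ decay geometrically. So does $\|P(x^{k+1}-x^k)\|\le2\tau\|f^k\|$. Hence $\{x^k\}$ converges R-linearly, and its limit is a zero of $F$.
\end{proof}

The bound $\ell_*\le1$ cannot be relaxed to $\ell_*\le\ell$ for any $\ell>1$. Indeed, for $n=1$, $P=1$, $Q=\ell$ and $B=0$, exact inner solves give $f^{k+1}=(1+\tau(\ell-1))f^k$. The Euclidean norm in the hypothesis, however, can be replaced by any other norm, at the price of a shorter step. The stopping test remains Euclidean.

\begin{thm}\label{thm:norm}
Let $\|\cdot\|_\circ$ be a norm with $\|z\|_\circ\le\|z\|\le\chi\|z\|_\circ$ for all $z$. Assume that, for some $\ell\in(0,1)$,
\begin{equation}\label{eq:anynorm}
\|G(x)-G(y)\|_\circ\le\ell\|P(x-y)\|_\circ\qquad\text{for all }x,y\in\R^n.
\end{equation}
If $\theta\in[0,1)$, $\tau\in(0,1]$ and $2\chi\ell\theta\tau<(1-\ell)(1-\theta)$, then Algorithm~\ref{alg:new} converges R-linearly from any starting point to the unique solution of \eqref{eq:gave}.
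\end{thm}

\begin{proof}
As in Lemma~\ref{lem:lip}, there is a unique solution $x^*$, and $(1-\ell)\|P(x-x^*)\|_\circ\le\|F(x)\|_\circ$. Put $\alpha_k=\|f^k\|_\circ$, $\gamma_k=\|u^k\|$ and $r^k=f^k+h^k$. Then $\|r^k\|_\circ\le\|r^k\|\le\theta\gamma_k$ and $\|w^k\|_\circ\le\ell\tau(\alpha_k+\theta\gamma_k)$. Moreover,
\[
f^{k+1}=(1-\tau)f^k+\tau r^k-w^k,\qquad f^{k+1}+(1-\tau)h^k=r^k-w^k .
\]
Using \eqref{eq:proj} with $\beta=1-\tau$, we obtain the entrywise inequality
\[
\begin{pmatrix}\alpha_{k+1}\\ \gamma_{k+1}\end{pmatrix}\le T\begin{pmatrix}\alpha_k\\ \gamma_k\end{pmatrix},\qquad
T=\begin{pmatrix}1-\tau(1-\ell)&\tau(1+\ell)\theta\\ \chi\ell\tau&\theta(1+\chi\ell\tau)\end{pmatrix}\ge0 .
\]
The leading principal minors of $I-T$ are $\tau(1-\ell)$ and $\tau[(1-\ell)(1-\theta)-2\chi\ell\theta\tau]$, and both are positive. So $I-T$ is a nonsingular $M$-matrix, and the spectral radius of $T$ is less than one.
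\end{proof}

If the exact NMS map $x\mapsto P^{-1}(G(x)+b)$ is a contraction in a norm $\|\cdot\|_\diamond$, then \eqref{eq:anynorm} holds with $\|z\|_\circ$ a suitable multiple of $\|P^{-1}z\|_\diamond$. The first corollary records two such cases.

\begin{cor}\label{cor:lichen}
Let $\theta\in[0,1)$. Assume that $\|P^{-1}Q\|+\|P^{-1}B\|<1$, or that the spectral radius of $|P^{-1}Q|+|P^{-1}B|$ is less than one. Then Algorithm~\ref{alg:new} converges R-linearly to the unique solution of \eqref{eq:gave} for all sufficiently small $\tau>0$. In the first case, Theorem~\ref{thm:norm} applies with $\chi=\kappa$.
\end{cor}

\begin{proof}
In the first case take $\|z\|_\circ=\|P^{-1}z\|/\|P^{-1}\|$. In the second, there are $v>0$ and $\ell\in(0,1)$ with $(|P^{-1}Q|+|P^{-1}B|)v\le\ell v$. The NMS map is then a contraction in the norm $\max_i|x_i|/v_i$.
\end{proof}

The second corollary removes $\theta$ from the conditions of \cite{yu2021} for three particular splittings.

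\begin{cor}\label{cor:special}
Assume that \eqref{eq:gave} is solvable, and let $\theta\in[0,1)$ and $0<\tau<(1-\theta)/(1+\theta)$. Algorithm~\ref{alg:new} converges R-linearly to a solution in each of the following cases:
\begin{itemize}
\item[(a)] $M=A$, $\Omega=0$ and $\|A^{-1}\|\|B\|\le1$;
\item[(b)] $M=A$ and $\|(\Omega+A)^{-1}\|(\|\Omega\|+\|B\|)\le1$;
\item[(c)] $M=\frac12(A+A^\top)$ is positive definite, $\Omega=\omega I$ with $\omega>0$, and
\[
\omega+\lambda_{\min}(M)\ge\|B\|+\sqrt{\omega^2+\|N\|^2}.
\]
\end{itemize}
\end{cor}

\begin{proof}
In each case $\ell_0\le1$. In (c), note that $N$ is skew-symmetric, so $\|\omega I+N\|^2=\omega^2+\|N\|^2$. Now apply Theorem~\ref{thm:boundary}.
\end{proof}

We close this section with the estimates that hold without the projection. Part (a) concerns the unchanged method of \cite{yu2021} and removes $\kappa$ from \eqref{eq:old}.

\begin{thm}\label{thm:cold}
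Let $\ell,\theta\in(0,1)$ and $\ell_*\le\ell$.
\begin{itemize}
\item[(a)] Algorithm~\ref{alg:inms} satisfies $\|f^{k+1}\|\le(\ell+\theta+\ell\theta)\|f^k\|$. It converges linearly if $\theta<(1-\ell)/(1+\ell)$.
\item[(b)] Let $\ell^2+\theta^2<1$, $\varphi=\arcsin\ell$ and $\psi=\arcsin\theta$. The iteration \eqref{eq:relaxed} with $\tau=1-\tan\varphi\tan\psi$ satisfies $\|f^{k+1}\|\le\sin(\varphi+\psi)\|f^k\|$ and converges linearly.
\end{itemize}
\end{thm}

\begin{proof}
Write $f,h$ for $f^k,h^k$. By \eqref{eq:rec}, $\|f^{k+1}\|\le\|f+\tau h\|+\ell\tau\|h\|$. For $\tau=1$, the bounds $\|f+h\|\le\theta\|f\|$ and $\|h\|\le(1+\theta)\|f\|$ give the estimate in (a).

In (b) we have $\varphi+\psi<\pi/2$ and $0<\tau<1$. By \eqref{eq:id},
\[
\|f+\tau h\|^2+\tau(1-\tau)\|h\|^2=(1-\tau)\|f\|^2+\tau\|f+h\|^2\le(1-\tau\cos^2\psi)\|f\|^2.
\]
The Cauchy--Schwarz inequality then gives
\[
\|f^{k+1}\|^2\le\Big(1+\frac{\ell^2\tau}{1-\tau}\Big)(1-\tau\cos^2\psi)\|f\|^2
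=\frac{(1-\tau\cos^2\varphi)(1-\tau\cos^2\psi)}{1-\tau}\|f\|^2.
\]
Since $\tau=\cos(\varphi+\psi)/(\cos\varphi\cos\psi)$, we have $1-\tau\cos^2\varphi=\sin\varphi\sin(\varphi+\psi)/\cos\psi$, and likewise with $\varphi$ and $\psi$ exchanged. So the last fraction equals $\sin^2(\varphi+\psi)$. In both parts, convergence follows from \eqref{eq:eb}.
\end{proof}

\section{Optimality results and examples}\label{sec:opt}
We now compare Algorithm~\ref{alg:new} with all methods that treat the inner solver as a black box.

\begin{definition}\label{def:method}
A \emph{$(k,m)$-method} is a deterministic or randomized procedure that knows $n$, $\ell$ and $\theta$ and learns about the problem only through at most $m$ adaptively chosen queries of two kinds:
\begin{itemize}
\item an \emph{evaluation} submits any $x\in\R^n$ and receives $F(x)$ and $Px$;
\item an \emph{inner solve} submits any $v\in\R^n$ and receives some $s$ with $\|Ps-v\|\le\theta\|v\|$.
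\end{itemize}
At most $k$ of the queries are inner solves. The method ends by returning a point $x^{\rm out}\in\R^n$.
\end{definition}

Memory and arithmetic are unrestricted. The definition covers line searches, Anderson acceleration, flexible Krylov methods and repeated calls of the inner solver on one system. Started at $x^0=0$, Algorithm~\ref{alg:new} computes $\bar x^k$ as a $(k,2k+1)$-method. It evaluates at $x^0,\dots,x^k$, and in step $j$ it submits $v=-u^j$ and sets $s^j=\beta_js^{j-1}+s$.

\begin{thm}\label{thm:lower}
Let $\ell,\theta\in(0,1)$, $1\le k\le m$ and $n=(k+1)p$ with an integer $p\ge m+2$. Let $\rho$ be given by \eqref{eq:rho}. For every $(k,m)$-method there are a problem with $B=0$, $\kappa=1$, $\ell_0=\ell$ and $\|F(0)\|=1$, and a linear inner solver with tolerance $\theta$, such that
\begin{itemize}
\item[(a)] $\|F(x^{\rm out})\|\ge\rho^k$ if the method is deterministic;
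\item[(b)] $\mathbb E\|F(x^{\rm out})\|^2\ge\big(1-(k+1)(m+1)/p\big)\rho^{2k}$ if the method is randomized.
\end{itemize}
\end{thm}

\begin{proof}
\emph{Step 1: a model problem.} In $\R^{k+1}$ put $g_0=e_1$ and $g_{j+1}=\rho g_j+\sqrt{1-\rho^2}\,e_{j+2}$ for $0\le j<k$. Then $g_i^\top g_j=\rho^{|i-j|}$. The families $g_0,\dots,g_{k-1}$ and $g_1,\dots,g_k$ have the same Gram matrix. Hence there is an orthogonal matrix $U$ with $Ug_j=g_{j+1}$ for $j<k$. Define
\[
C=I-\theta U,\qquad K=(1+\ell\theta)(I-\rho U),\qquad A_0=KC^{-1}.
\]
Then $I-A_0=\ell(U-\theta I)C^{-1}$. Since $\|(U-\theta I)\xi\|=\|C\xi\|$ for all $\xi$, it follows that $\|I-A_0\|=\ell$.

Let $E_j=\operatorname{span}\{g_0,\dots,g_j\}$ and $E_{-1}=\{0\}$. For $0\le j\le k$, both $CE_{j-1}$ and $A_0CE_{j-1}=KE_{j-1}$ lie in $E_j$. Moreover, $g_k^\top(g_j-\rho g_{j+1})=0$ for $j<k$, so
\begin{equation}\label{eq:orth}
g_k\perp KE_{k-1},\qquad g_k^\top g_0=\rho^k.
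\end{equation}

\emph{Step 2: the hard problems.} Identify $\R^n$ with $\R^{(k+1)\times p}$ under the Frobenius inner product, and let $U,C,K,A_0$ act by left multiplication. Let $e$ be the first coordinate vector of $\R^p$, and put $b_0=g_0e^\top$. For orthogonal maps $V,W$ of $\R^n$, consider
\[
A=WA_0V^\top,\qquad B=0,\qquad b=Wb_0,\qquad M=P=WV^\top,\qquad \Omega=0,
\]
with the inner solver $s=VCW^\top v$. Here $P$ is orthogonal, $\|Q\|=\|P-A\|=\ell$ and $\|b\|=1$. Also $Ps-v=-\theta WUW^\top v$. So the problem and the solver have the required properties.

Let $\mathcal G$ be a subspace of $\R^p$, to be specified in Step~4. Let $\mathcal Z$ be the space of matrices whose rows lie in $\mathcal G$; it is invariant under left multiplication. The spaces
\[
\mathcal X_j=\{\xi e^\top:\xi\in CE_{j-1}\}+\mathcal Z,\qquad
\mathcal Y_j=\{\xi e^\top:\xi\in E_j\}+\mathcal Z\qquad(0\le j\le k)
\]
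increase with $j$. By Step~1,
\begin{equation}\label{eq:incl}
b_0\in\mathcal Y_0,\qquad \mathcal X_j\subseteq\mathcal Y_j,\qquad A_0\mathcal X_j\subseteq\mathcal Y_j,\qquad C\mathcal Y_j\subseteq\mathcal X_{j+1}\quad(j<k\text{ in the last}).
\end{equation}
If $V^\top x\in\mathcal X_k$, then $W^\top F(x)=(K\xi-g_0)e^\top+Z$ for some $\xi\in E_{k-1}$ and $Z\in\mathcal Z$. Let $z$ be the orthogonal projection of $e$ onto $\mathcal G^\perp$. By \eqref{eq:orth}, the inner product of $W^\top F(x)$ with $g_kz^\top$ is $-\rho^k\|z\|^2$. Hence
\begin{equation}\label{eq:low}
V^\top x\in\mathcal X_k\quad\Longrightarrow\quad\|F(x)\|\ge\rho^k\|z\|.
\end{equation}

\emph{Step 3: constructing $V$ and $W$ during the run.} At any time, $V$ has been defined isometrically on a subspace $\mathcal D$, and $W$ on a subspace $\mathcal E$. Both subspaces are initially $\{0\}$. We extend $V$ by the following two operations, and $W$ in the same way.
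\begin{itemize}
\item \emph{Forward.} When $V\zeta$ is needed and $\zeta\notin\mathcal D$, map the normalized component of $\zeta$ orthogonal to $\mathcal D$ to a unit vector orthogonal to $V\mathcal D$. This adds $\zeta$ to $\mathcal D$.
\item \emph{Backward.} When $V^\top x$ is needed and $x\notin V\mathcal D$, take $\Gamma\in\mathcal Z\setminus\mathcal D$. Map the normalized component of $\Gamma$ orthogonal to $\mathcal D$ to the normalized component of $x$ orthogonal to $V\mathcal D$. This adds $\Gamma$ to $\mathcal D$, after which $V^\top x\in\mathcal D$.
\end{itemize}
An evaluation at $x$ determines $\zeta=V^\top x$ by a backward operation. It then determines $Px=W\zeta$ and $F(x)=W(A_0\zeta-b_0)$ by two forward operations. An inner solve determines $\zeta=W^\top v$ by a backward operation and $s=VC\zeta$ by a forward one. By \eqref{eq:incl} and induction, $\mathcal D\subseteq\mathcal X_j$ and $\mathcal E\subseteq\mathcal Y_j$ as long as only $j$ inner solves have been made.

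A final backward operation gives $V^\top x^{\rm out}\in\mathcal X_k$. We then extend $V$ and $W$ to orthogonal maps of $\R^n$. All answers agree with the resulting problem, so \eqref{eq:low} applies to $x^{\rm out}$. There are at most $m+1$ backward operations. Before each of them, $\dim\mathcal D\le m$ and $\dim\mathcal E\le2m$.

\emph{Step 4: the choice of $\mathcal G$.} For (a), take $\mathcal G=e^\perp$. Then $\dim\mathcal Z=(k+1)(p-1)>2m$, so a suitable $\Gamma$ always exists. Since $z=e$, \eqref{eq:low} proves (a).

For (b), draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_{m+1}\in\R^{(k+1)\times p}$ in advance, and let $\mathcal G$ be the span of their rows. Use $\Gamma_i$ in the $i$th backward operation. Choose the unit vectors in the forward operations, and the final extensions, uniformly at random.

The matrix $\Gamma_i$ is independent of everything that precedes its use. So it lies outside $\mathcal D$ almost surely, and its normalized component orthogonal to $\mathcal D$ is uniform on the unit sphere of $\mathcal D^\perp$; the same holds for $\mathcal E$. A Haar distributed orthogonal map, conditioned on its restriction to $\mathcal D$, is a uniformly distributed isometry from $\mathcal D^\perp$ onto $(V\mathcal D)^\perp$. Thus every operation samples from the conditional law of a Haar map given what has been revealed. Consequently $(V,W,x^{\rm out})$ has the same law as if independent Haar maps $V,W$ had been drawn before the run.

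The law of $\mathcal G$ is rotation invariant and $\dim\mathcal G\le(k+1)(m+1)$. Hence $\mathbb E\|z\|^2\ge1-(k+1)(m+1)/p$. By \eqref{eq:low}, the bound in (b) holds on average over $(V,W)$, and therefore for some fixed pair $(V,W)$.
\end{proof}

Combining Theorem~\ref{thm:lower}(a) with \eqref{eq:upper} determines the minimax residual up to a factor below $\sqrt2$.

\begin{cor}\label{cor:minimax}
Let $\ell,\theta\in(0,1)$, $k\ge1$, $m\ge2k+1$ and $n=(k+1)p$ with $p\ge m+2$. Then
\[
\rho^k\le\inf\,\sup\frac{\|F(x^{\rm out})\|}{\|F(0)\|}\le\sqrt{1+\ell\theta}\;\rho^k .
\]
The infimum is over deterministic $(k,m)$-methods. The supremum is over all problems with $b\ne0$ and $\ell_*\le\ell$, and all inner solvers with tolerance $\theta$. The same bounds hold with $\ell_0$ in place of $\ell_*$.
\end{cor}

\begin{rem}
The hard problems are linear. Optimality therefore refers to the whole class defined by the norm condition. Faster convergence is not excluded on a subclass, in a fixed dimension, or for a method that uses more information about $P$ or the inner solver.
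\end{rem}

The following examples show that Theorem~\ref{thm:cold} is sharp and that both modifications in Algorithm~\ref{alg:new} are needed. In all of them $B=0$, $P=I$ and $\ell_0=\ell$, so $f^{k+1}=f^k+\tau As^k$. We identify $\R^2$ with $\mathbb C$ and write $\varphi=\arcsin\ell$ and $\psi=\arcsin\theta$.

\begin{exam}[The unchanged method]\label{ex:plain}
Let $n=1$, $A=1+\ell$, $\tau=1$ and $s^k=-(1+\theta)f^k$. Then \eqref{eq:inms} holds and $f^{k+1}=-(\ell+\theta+\ell\theta)f^k$. So the factor in Theorem~\ref{thm:cold}(a) is attained, and Algorithm~\ref{alg:inms} can fail for every $\theta\ge(1-\ell)/(1+\ell)$.
\end{exam}

\begin{exam}[Relaxation without projection]\label{ex:relax}
Let $n=2$ and $A=e^{\mathrm i\varphi}\cos\varphi$, so that $|1-A|=\ell$. Put $\psi'=\min\{\psi,\pi/2-\varphi\}$ and $s^k=-e^{\mathrm i\psi'}\cos\psi'\,f^k$. Then $|s^k+f^k|=\sin\psi'\,|f^k|\le\theta|f^k|$. For every real $\tau$, even one that depends on $k$,
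\[
|f^{k+1}|=\big|1-\tau\cos\varphi\cos\psi'\,e^{\mathrm i(\varphi+\psi')}\big|\,|f^k|\ge\sin(\varphi+\psi')|f^k|.
\]
So Theorem~\ref{thm:cold}(b) is sharp, and no relaxation or line search guarantees convergence if $\ell^2+\theta^2\ge1$.
\end{exam}

\begin{exam}[Projection without relaxation]\label{ex:proj}
Let $n=2$, $A=1+\mathrm i\ell$, $\tau=1$ and $s^k=-e^{\mathrm i\psi}\cos\psi\,f^k$. Then
\[
f^{k+1}=-\mathrm i\big(\theta+\ell\sqrt{1-\theta^2}\big)e^{\mathrm i\psi}f^k,
\]
which is orthogonal to $s^k$. Hence $\beta_k=0$ and $u^k=f^k$ for all $k$, and \eqref{eq:test} holds. The residual does not decrease if $\theta\ge(1-\ell^2)/(1+\ell^2)$.
\end{exam}

\section{Conclusions}\label{sec:concl}
A relaxed step and a projected initial guess remove the restriction on the inner tolerance from the convergence theorem of \cite{yu2021}. Under the hypothesis of the exact method alone, the factor $(\ell+\theta)/(1+\ell\theta)$ is attained for every $\theta\in(0,1)$, and no black-box method improves on it uniformly in the dimension. With suitable relaxation, linear convergence extends to solvable equations with $\ell_*=1$ and to contractions in arbitrary norms. The results are worst-case statements, and no numerical experiments are reported. We have not determined the exact constant in Corollary~\ref{cor:minimax}, and we do not claim that the step bound in Theorem~\ref{thm:norm} is sharp.

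\end{document}
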